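\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\AoI}{\overline{\mathtt{AoI}}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\tav}[1]{\langle #1\rangle}
\newcommand{\aav}[1]{\langle #1\rangle_a}
\newcommand{\sav}[1]{\langle #1\rangle_s}
\newcommand{\rav}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\title{The Price of Intermittent Data in Timely Updating for Many Sources with a Shared Energy Harvesting Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting sensor with a battery of size $B$ and a {\it shared} data buffer forwards the packets of $N$ sources over an erasure channel with feedback. Energy arrives as a unit-rate Poisson process. Data arrives as Poisson processes whose rates may differ but lie between two fixed positive constants. Transmissions are instantaneous and succeed with a fixed probability $p$. The minimum collective {\it age-of-information} (AoI) over {\it all} causal policies is determined up to an additive error that vanishes as $N\to\infty$, uniformly in the battery and buffer sizes. For $B=1$ it is $\frac{N+1}{2p}+\Theta(N^{-1/3})$. For each fixed $B\geq2$ it is $\frac{N+1}{2p}-\frac{B-2}{\sqrt{2\pi N}}+\Theta(N^{-5/9})$. A sensor that generates data at will has $B-1$ in place of $B-2$, so in this regime {\it intermittent data asymptotically costs one unit of battery}. For arbitrary $B$ the minimum is $\frac{N}{2p}+\frac1p\Psi(pB/\sqrt N)+o(1)$, where $\Psi$ is the value of a scalar Gaussian control problem. A one-packet buffer attains all three expressions. Maximum-age-first scheduling with threshold waiting, the policy previously analyzed for this system, exceeds the minimum by a term linear in $N$ even when the rates are equal.
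\end{abstract}

\section{Introduction}

A sensor that serves many sources on harvested energy can send an update only when it has both an energy unit and a packet. When the packets are exogenous, the one on hand may be stale, or may belong to a source that was updated recently. Waiting for a better packet risks a battery overflow. This paper asks how much these conflicts must add to the {\it age-of-information} (AoI)~\cite{kaul}, compared with a sensor that can sample any source at will.

The model is due to Daniel and Arafa~\cite{daniel}. They posed the problem of minimizing the collective AoI of $N$ Poisson sources that share a unit battery and a one-packet buffer. They evaluated one family of policies, maximum-age-first (MAF) scheduling with threshold waiting, and left other policies, larger batteries and larger buffers open.

We solve this problem for large $N$, up to a vanishing additive error. Throughout, the energy rate is $1$, the success probability $p$ is fixed, the sources have equal weights, and their data rates lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. For a fixed battery size $B$ and any buffer of at least one packet, Theorem~\ref{thm:fixed} shows that the minimum AoI is
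\begin{align}
\frac{N+1}{2p}+\Theta\big(N^{-1/3}\big)\quad(B=1),\qquad
\frac{N+1}{2p}-\frac{B-2}{\sqrt{2\pi N}}+\Theta\big(N^{-5/9}\big)\quad(B\geq2),
\end{align}
while the generate-at-will minimum is $\frac{N+1}{2p}-\frac{B-1}{\sqrt{2\pi N}}+O(1/N)$. The price of intermittent data thus tends to zero, even though a single slot is shared by more and more sources. For fixed $B\geq2$, the price is asymptotically equal to the value of one battery unit, whatever the data rates and the buffer size. Theorem~\ref{thm:large} covers all battery sizes at once, with error $o(1)$. It shows that a larger battery saves at most $\frac1{2p}+o(1)$, and describes how this saving is realized on the scale $B\asymp\sqrt N$.

The main tool is an exact identity, valid for every $N$, every finite battery and every policy with finite AoI. It separates the AoI into a baseline and four terms, which account for stale packets, out-of-turn service, a full battery, and the timing of energy use.

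\noindent{\bf Related Works.} For one generate-at-will source, finite batteries are treated in \cite{wu,arafa-finite,bacinoglu}, and erasures with an infinite battery in \cite{feng}. The closest work besides \cite{daniel} is \cite{arafa-multi}. It evaluates MAF with threshold policies for several generate-at-will sources and a unit battery, and our baseline $\frac{N+1}{2p}$ is the zero-threshold case of its Theorem~6. References \cite{zheng,abdelmagid} analyze given queueing disciplines with exogenous data and harvested energy. Without energy constraints, scheduling with random arrivals is studied in \cite{hsu,kadota,saurav}, and the last two give constant-factor guarantees. Reference \cite{jiang} shows that round robin with one buffer {\it per source} is optimal to leading order in $N$. Guarantees on ratios do not resolve the terms studied here, since the AoI itself is of order $N$. Our proofs use two standard tools: rate conservation \cite{miyazawa} and the fact that Poisson arrivals see time averages \cite{wolff}. The control problem in Section~\ref{sec:large} is a discrete-time relative of the adaptive pursuit of a Wiener process in \cite{lifshits}.

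\section{System Model and Problem Formulation}

Source $j\in\{1,\dots,N\}$ generates time-stamped packets as a Poisson process of rate $\lambda_j\in[\lambda_-,\lambda_+]$. The sensor observes the arrivals and can hold $K\geq1$ packets in total. It may drop an arriving packet or use it to replace a stored one. Energy units arrive as a Poisson process of rate $1$. (For a general rate $\lambda_e$, divide the data rates and the resulting AoI by $\lambda_e$.) All these processes are independent. The battery holds $\cE(t)\in\{0,\dots,B\}$ units, and a unit that finds it full is lost. We allow $B=\infty$ and $K=\infty$. The system of \cite{daniel} is the case $B=K=1$.

A transmission {\it attempt} sends one stored packet, takes no time, and uses one energy unit. It succeeds with probability $p\in(0,1]$, independently of everything else, and the outcome is fed back at once. An arrival is processed before any attempt at the same instant, and several attempts may be made in succession at one instant. Our policies discard a packet once it is sent, as in \cite{daniel}. Our lower bounds also allow it to be kept for retransmission.

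The AoI $a_j(t)$ is $t$ minus the newest time-stamp of source $j$ at the destination. At time $0$ all ages are zero, and the battery and buffer are empty. A policy may be randomized and may use the whole observed past. We study
\begin{align}\label{eq:problem}
A_N(B,K)\triangleq\inf\ \AoI,\qquad
\AoI\triangleq\limsup_{T\to\infty}\frac{1}{NT}\sum_{j=1}^N\E\int_0^Ta_j(t)\,dt,
\end{align}
where the infimum is over all policies. For the policies of \cite{daniel}, this time average equals the epoch average used there. Let $G_N(B)$ be the same infimum for a {\it generate-at-will} sensor, which always has a packet of age zero from every source. Such a sensor can simulate the data arrivals, so $G_N(B)\leq A_N(B,K)$. Both quantities are nonincreasing in $B$, since surplus units can be ignored.

We write $A_0\triangleq\frac{N+1}{2p}$, $z^+\triangleq\max(z,0)$ and $z^-\triangleq\max(-z,0)$. The symbol $\Gamma_k$ denotes a sum of $k$ independent unit-mean exponentials. Positive constants $c,C$ may change from line to line. They never depend on $N$, $K$, the individual rates or the policy, and estimates involving them are for sufficiently large $N$. The notation $\Theta(f)$ denotes a quantity between $cf$ and $Cf$.

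\section{An Exact Expression for the AoI}

Let $x_j(t)\leq a_j(t)$ be the time since the last success of source $j$, with $x_j(t)=t$ before the first one. We {\it rank} the sources by their last successes, starting from an arbitrary order. Rank $1$ has waited longest, and a success moves its source to rank $N$. Write $x_{(1)}\geq\dots\geq x_{(N)}$ for the ranked values, $g_i\triangleq x_{(i)}-x_{(i+1)}$ for their gaps, and $S\triangleq\sum_jx_j$.

For an attempt, let $r$ be the rank of its source, and let
\begin{align}
x\triangleq x_{(r)},\qquad R\triangleq\sum_i\big(x_{(i)}-x\big)^+=\sum_{i<r}i\,g_i,
\end{align}
all evaluated just before the attempt. Let $e$ be the battery level that the attempt leaves behind.

Given a policy with finite AoI, take horizons $T\to\infty$ along which the upper limit in (\ref{eq:problem}) is attained and all the averages used below converge. Define
\begin{align}
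\tav{X}\triangleq\lim\frac1T\,\E\int_0^TX(t)\,dt,\qquad
\aav{X}\triangleq\lim\frac1T\,\E\sum_{\text{attempts in }[0,T]}X,
\end{align}
and define $\sav{X}$ by summing over successes only. If $X$ is observed before the outcome, then $\sav{X}=p\aav{X}$. The {\it rate} of a class of events is their expected number per unit time, in the same limit. Put $\pi_k\triangleq\tav{\one{\cE=k}}$ and $\sigma\triangleq\frac1N\tav{\sum_j(a_j-x_j)}$.

Since $x_j(T)^2/2\leq\int_0^Tx_j\,dt$, we have $\E S(T)=O(\sqrt T)$ for fixed $N$. Hence a process bounded by a multiple of $1+S(t)$ has equal average rates of increase and decrease. We call this its {\it balance}.

\begin{lemma}\label{lem:identity}
Let $B<\infty$. Every policy with finite AoI, with exogenous or at-will data, satisfies $p\aav{x}=N$, $\aav{\one{e=k}}=\pi_k$ for $k<B$, and
\begin{align}\label{eq:identity}
\AoI=A_0+\sigma+\frac{\aav{R}}{N}+\Big\langle\Big(\frac SN-B\Big)\one{\cE=B}\Big\rangle+\frac{\aav{e\,(px-N)}}{N}.
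\end{align}
\end{lemma}

\begin{Proof}
The first claim is the balance of $S$. The second equates the rates at which the battery moves from $k$ to $k+1$ and back. It gives $\aav{1}=1-\pi_B$ and $\tav{\cE}=\aav{e}+B\pi_B$.

The process $\sum_{i\leq j}\min(x_i,x_j)$ grows at rate $N(N+1)/2$, and a success lowers it by $\sum_i\min(x_i,x)=S-R$. Hence
\begin{align}\label{eq:Sa}
\aav{S}=NA_0+\aav{R}.
\end{align}
The process $\cE S$ grows at rate $N\cE$ and jumps by $S$ when an energy unit is stored. An attempt lowers it by $S+pex$ in conditional mean. Hence
\[
N\tav{\cE}+\tav{S\one{\cE<B}}=\aav{S}+p\aav{ex}.
\]
Substituting for $\tav{\cE}$ and $\aav{S}$, and using $\AoI=\sigma+\tav{S}/N$, gives (\ref{eq:identity}).
\end{Proof}

To handle the last term of (\ref{eq:identity}), we compare the ages with a process that no policy can influence. Give each energy unit a hidden mark, independently with probability $p$. Let each attempt use the oldest stored unit and succeed exactly when that unit is marked. This leaves the law of the system unchanged. Let $U_k(t)$ be the time since the $k$th most recent marked arrival, or $t$ if there are fewer than $k$.

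An interval with $n$ successes contains at least $n-B$ marked arrivals. The last successes of ranks $i,\dots,N$ all lie in $[t-x_{(i)},t]$, unless $x_{(i)}=t$. Therefore
\begin{align}\label{eq:lookback}
x_{(i)}\geq U_{N-i+1-B},\qquad i\leq N-B.
\end{align}
For $B\leq N/4$, set $U\triangleq U_{N-3B}$, $Y\triangleq(N-pU)^+$ and $Y'\triangleq(pU-N)^+$. By direct integration and Stirling's formula,
\begin{align}
\mu_N\triangleq\E(N-\Gamma_N)^+=\E(\Gamma_N-N)^+=\frac{N^{N+1}\exp(-N)}{N!}=\sqrt{\frac N{2\pi}}+O(1).
\end{align}

\begin{lemma}\label{lem:Y}
For $B\leq N/4$, every policy with finite AoI, and every $u\geq0$,
\begin{align}
\aav{(Y-u)^+}&\leq\E(N-u-\Gamma_{N-3B})^++B,\label{eq:Yu}\\
\aav{Y}&\leq\mu_N+4B,\qquad \aav{Y'}\geq\mu_N-4B-\sqrt{N\pi_B}.\label{eq:Y}
\end{align}
\end{lemma}

\begin{Proof}
The variable $pU(t)$ has the law of $\min(\Gamma_{N-3B},pt)$. The process $U$ grows at unit rate and jumps only downward, at energy arrivals. Its jumps therefore total at most $1$ per unit time.

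The process $\cE(Y-u)^+$ does not increase between events. It drops by $(Y-u)^+$ at an attempt. At an energy arrival it rises by at most $(Y-u)^+$ plus $B$ times the size of the jump of $U$. Its balance gives (\ref{eq:Yu}), and $u=0$ gives the first bound in (\ref{eq:Y}).

Similarly, $\cE Y'$ does not decrease between events, and its balance gives $\aav{Y'}\geq\tav{Y'\one{\cE<B}}-B$. Now use $\tav{Y'}\geq\mu_N-3B$, $\tav{Y'^2}\leq N$ and the Cauchy--Schwarz inequality.
\end{Proof}

\section{The Fixed Battery Case}\label{sec:fixed}

Identity (\ref{eq:identity}) suggests the exponents. Sending a packet of rank $r$ and age $\delta$ costs on the order of $r^2/N+\delta$. When the battery fills, the sensor must act at once, and the best available packet typically has $r\approx N^{1/3}$ and $\delta\approx N^{-1/3}$. With room for one more unit, the sensor can instead wait for a new packet from the first $\rho$ ranks. This costs about $\rho^2/N$, and the battery fills first with probability about $1/\rho$. The total $\rho^2/N+N^{-1/3}/\rho$ is smallest at $\rho\approx N^{2/9}$, where it is of order $N^{-5/9}$. We now make this rigorous in both directions.

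\subsection{A Policy with One Buffer Slot}\label{sec:policy}

In this subsection $B\leq N/4$ is arbitrary, and constants depend only on $p$ and $\lambda\triangleq\lambda_-$. The sensor first thins every source independently to rate $\lambda$. Let $\rho\triangleq\lceil N^{2/9}\rceil$ and $\tau\triangleq\lceil N^{2/3}\rceil$.

A {\it stage} runs from one attempt to the next. Ranks and gaps are constant during a stage, and the buffer is empty at its start. If $B\geq2$, the sensor picks a {\it reserve} $h\in\{0,\dots,B-2\}$ at the start of each stage, by a rule specified later. If $B=1$, put $h=0$. The stage proceeds as follows.
\begin{enumerate}
\item Only packets of rank at most $\tau$ are admitted. The slot keeps the admitted packet with the smallest {\it score}, defined as $(\text{rank})^2/N$ plus the packet's current age. All scores grow at the same rate, so one slot suffices.
\item While $h<\cE<B$, an arriving packet of rank at most $\rho$ takes the slot and is sent at once.
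\item When $\cE=B$, the stored packet is sent at once. If there is none, the next admitted packet is sent. Such an attempt is called {\it forced}.
\end{enumerate}

Let $e_0$ be the battery level at the start of a stage, and let $\iota\triangleq\one{e_0=B-1}$. Let $d$ be the length of the stage, $I$ the time it spends with a full battery, and $\delta$ the age of the packet sent. We write $P_0$ and $\E_0$ for conditioning on the history at the start of the stage. Finally, set
\[
(m,\beta)\triangleq\begin{cases}(\lfloor N^{1/3}\rfloor,\,1),&B=1,\\(\rho,\,1/\rho),&B\geq2,\end{cases}
\qquad \varepsilon_N\triangleq\beta N^{-1/3}.
\]
In both cases $m^2/N=\Theta(\varepsilon_N)$.

\begin{lemma}\label{lem:stage}
The following hold in every stage.
\begin{enumerate}
\item[(i)] $P_0(\text{forced})\leq C\beta$, and $P_0(r\leq i)\geq c\min(i/m,1)$ for all $i$.
\item[(ii)] $P_0(r>i)\leq C\big(\beta\exp(-ci^3/N)+\iota/i+1/i^2\big)$ for $4m\leq i<\tau$.
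\item[(iii)] $\E_0\delta\leq C\varepsilon_N$, $\ \E_0I\leq C(\iota+\beta)/\tau^2$, and $\E_0[Id]\leq C/\tau^2$.
\item[(iv)] If $B\geq2$, then $e=\max(e_0-1,h)+\xi$, and $d$ is the time needed for $(h+1-e_0)^+$ energy arrivals plus a remainder $d'$. Here $\xi,d'\geq0$ have conditional first and second moments at most $C/\rho$.
\end{enumerate}
\end{lemma}

\begin{Proof}
Let $B\geq2$. Once the level exceeds $h$, the stage ends no later than the next packet of rank at most $\rho$. The wait for that packet is exponential with rate $\lambda\rho$, and the number of energy arrivals during the wait is geometric with mean $1/(\lambda\rho)$. This proves (iv). A forced attempt requires $\xi\geq1$, and an unforced attempt has a rank uniform on $\{1,\dots,\rho\}$. This proves (i) for $B\geq2$.

For any $B$, let $X\sim\Gamma_{B-e_0}$ be the time from the start of the stage to the $(B-e_0)$th subsequent energy arrival. The attempt is forced exactly when the stage lasts until $X$. Also,
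\begin{align}\label{eq:laplace}
\E_0\exp(-sX)\leq\iota/s+1/s^2,\qquad s>0.
\end{align}

Let $B=1$ and $i\leq m$. Suppose that $X>2N^{-1/3}$, and that the ranks up to $2N^{1/3}$ produce exactly one packet in the $2N^{-1/3}$ time units before $X$. Suppose also that this packet has rank at most $i$ and age at most $N^{-1/3}$ at time $X$. It is then the only packet with score at most $2N^{-1/3}$, so it is sent. This event has probability at least $\lambda iN^{-1/3}\exp(-2-4\lambda)$, which completes (i).

For the remaining claims, note that the packets of ranks in $(\rho,\tau]$ are independent of the pair consisting of $X$ and the event that the attempt is forced.

If $r>i\geq4m$, the attempt is forced. Moreover, no packet of rank in $(\rho,i/2]$ arrived in the $\min(X,i^2/(2N))$ time units before $X$, since its score would be below $i^2/N$. There are at least $i/8$ such ranks. Thus
\[
P_0(r>i)\leq P_0(\text{forced})\exp\big(-\lambda i^3/(16N)\big)+\E_0\exp(-\lambda iX/8),
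\]
and (\ref{eq:laplace}) gives (ii).

If $\delta>s\geq N^{-1/3}$, the attempt is forced and $X>s$. Moreover, no packet of rank in $(\rho,\sqrt{N\min(s,1)/2}]$ arrived in the $s/2$ time units before $X$. Hence $P_0(\delta>s)\leq C\beta\exp\big(-cs\sqrt{N\min(s,1)}\big)$. For smaller $s$, use $P_0(\delta>0)\leq C\beta$. Integrating over $s$ gives the bound on $\E_0\delta$.

Finally, $I>0$ requires that no packet of rank in $(\rho,\tau]$ arrive before $X$. Given $X$, this has probability $\exp(-\lambda(\tau-\rho)X)$. When $I$ is positive, it is exponential with rate $\lambda\tau$, and $d=X+I$. The last two bounds follow from (\ref{eq:laplace}) and $X\exp(-sX)\leq1/s$.
\end{Proof}

\begin{lemma}\label{lem:reduce}
For every causal choice of the reserves, the AoI is finite and
\begin{align}\label{eq:reduce}
\AoI\leq A_0+\frac{\aav{e\,(px-N)}}N+C\varepsilon_N,\qquad N\pi_B\leq C\varepsilon_N,\qquad \aav{x_{(1)}-x}\leq Cm\log N.
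\end{align}
\end{lemma}

\begin{Proof}
{\it Stale packets.} A source of rank $i$ is delivered, or moves to rank $i-1$, at the next success with $r\leq i$. By Lemma~\ref{lem:stage}(i), from any history, the mean number of stages until its delivery is at most $1+C\sum_{i\leq N}\max(m/i,1)\leq CN$.

Over these stages, the time with $\cE<B$ has the same mean as the number of units stored, which is at most the number of stages plus $B$. The time with $\cE=B$ has mean at most $1/(\lambda\tau)$ per stage. So the mean time until the next delivery of any given source is at most $CN$, from any history. In particular, $\sup_t\E x_j(t)<\infty$. A delivered packet makes $a_j-x_j$ equal to its $\delta$ until the next delivery of source $j$. Hence $\sigma\leq C\aav{\delta}\leq C\varepsilon_N$, and the AoI is finite.

Below we condition on the start of each stage inside $\aav{\cdot}$. This is legitimate because the one stage that straddles the horizon contributes $o(T)$ in mean.

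{\it Out-of-turn service.} The balance of $x_{(i)}$ reads $p\aav{g_i\one{r\leq i}}=1$ for $i<N$. Since $g_i$ is known at the start of the stage, Lemma~\ref{lem:stage}(i) gives
\begin{align}\label{eq:gaps}
\aav{g_i}\leq C\max(m/i,1).
\end{align}
We also have $\aav{\iota g_i}\leq C\beta$ for $m\leq i<\tau$. For $B=1$ this is (\ref{eq:gaps}). For $B\geq2$, $\iota=1$ means that the preceding attempt was forced. An attempt turns $g_i$ into $g_i$, $g_{i+1}$ or $g_i+g_{i+1}$. Hence $\aav{\iota g_i}\leq\aav{(g_i+g_{i+1})\one{\text{forced}}}\leq C\beta$. Lemma~\ref{lem:stage}(ii) now yields
\[
\aav{R}=\sum_{i<\tau}i\,\aav{g_i\one{r>i}}\leq Cm^2+C\sum_{4m\leq i<\tau}\Big(\beta i\exp(-ci^3/N)+\beta+\frac1i\Big)\leq CN\varepsilon_N.
\]
Since $x_{(1)}-x\leq\sum_{i\leq m}g_i+R/m$, the third claim in (\ref{eq:reduce}) follows.

{\it Full battery.} We have $\aav{\iota}\leq C\beta$, so $\pi_B=\aav{I}\leq C\beta/\tau^2$. This is the second claim. Let $S_0$ be the value of $S$ at the start of a stage. By (\ref{eq:Sa}), $\aav{S_0}\leq\aav{S}\leq CN^2$. Passing to the preceding stage and using $\aav{d}\leq1$, we get
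\[
\aav{\iota S_0}\leq\aav{(S_0+Nd)\one{\text{forced}}}\leq C\beta N^2.
\]
Therefore $\tav{S\one{\cE=B}}\leq\aav{I(S_0+Nd)}\leq C\beta N^2/\tau^2\leq CN\varepsilon_N$. Substituting the three estimates in (\ref{eq:identity}) proves the first claim.
\end{Proof}

\subsection{Bounds for Arbitrary Policies}

For the rest of this section $B$ is fixed, and constants may depend on $B$, $p$ and $\lambda_\pm$. For a policy with finite AoI, define
\begin{align}
D\triangleq\sigma+\frac{\aav{R}}{2N}+\frac{N\pi_B}{40}.
\end{align}

\begin{lemma}\label{lem:basic}
With exogenous or at-will data, $\AoI\geq A_0+D-\aav{eY}/N-C/N$.
\end{lemma}

\begin{Proof}
We have $R\geq2B(x_{(2B)}-x)$, and $x_{(2B)}\geq U$ by (\ref{eq:lookback}). Hence
\begin{align}\label{eq:xY}
N-px\leq Y+R/(2B),
\end{align}
so $e(px-N)\geq-eY-R/2$. Also, $S/N\geq x_{(\lceil N/2\rceil)}/2\geq U_{\lfloor N/4\rfloor}/2$. This is at least $N/20$ except for a fraction $\exp(-cN)$ of the time. The full-battery term of (\ref{eq:identity}) is therefore at least $N\pi_B/40-C/N$. Substitute both bounds in (\ref{eq:identity}).
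\end{Proof}

Now consider exogenous data. For an attempt, let $z$ be the time since its source last generated a packet, whether or not that packet was stored. (Time $0$ counts as a generation.) Call the attempt {\it $\alpha$-cheap} if $r\leq\sqrt{N\alpha}$ and $z\leq\alpha$, and {\it $\alpha$-costly} otherwise. Call an energy arrival {\it $w$-close} if it comes within time $w$ of the preceding energy arrival.

\begin{lemma}\label{lem:cheap}
Consider any $K$ and any policy with $\AoI\leq A_0+N^{-1/3}$. Let $N^{-2/3}\leq\alpha\leq1$ and $0<\ell,w\leq1$.
\begin{enumerate}
\item[(i)] The rate of $\alpha$-costly attempts is at most $C(D/\alpha+N^{-1/3})$.
\item[(ii)] The rate of energy arrivals followed within time $\ell$ by an $\alpha$-cheap attempt is at most $C(\alpha+\ell)\sqrt{N\alpha}$. The rate of $w$-close such arrivals is at most $Cw(\alpha+\ell)\sqrt{N\alpha}$.
\item[(iii)] The rate $\pi_{B-1}$ of arrivals that fill the battery is at most $C(\alpha^{3/2}\sqrt N+D/\alpha+N^{-1/3})$. The rate of $w$-close such arrivals is at most $C(w\alpha^{3/2}\sqrt N+D/\alpha+N^{-1/3})$.
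\end{enumerate}
\end{lemma}

\begin{Proof}
Lemmas~\ref{lem:Y} and~\ref{lem:basic} give $D\leq CN^{-1/3}$. Then (\ref{eq:Sa}) gives $\aav{S}\leq CN^2$.

(i) Let $k\triangleq\lfloor\sqrt{N\alpha}/2\rfloor\geq cN^{1/6}$. Call an attempt at time $t$ {\it exceptional} if $t\leq N^3$, if $S>N^3$, or if some subinterval of $[t-N^3,t]$ of length $k/2$ contains at least $k-B$ energy arrivals. Attempts with $S>N^3$ have rate at most $C/N$. By the Chernoff and union bounds, the third condition holds somewhere in a given unit interval with probability at most $CN^3\exp(-ck)$. The number of attempts in that interval is at most $B$ plus a unit-mean Poisson variable. So, by Cauchy--Schwarz, exceptional attempts have rate at most $C/N$.

Consider any other attempt with $r>\sqrt{N\alpha}\geq2k$. The last successes of ranks $k,\dots,2k$ span an interval containing at least $k-B$ energy arrivals. Hence $R\geq k(x_{(k)}-x_{(2k)})\geq k^2/2\geq cN\alpha$. Attempts with $r>\sqrt{N\alpha}$ thus have rate at most $CD/\alpha+C/N$.

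Next, a success of source $j$ with $z>\alpha$ leaves $a_j-x_j>\alpha$ until the next success of $j$. This lasts at least $N/10$, unless that next success has $x<N/10$. Therefore
\[
\sigma\geq\frac{p\alpha}{10}\Big(\aav{\one{z>\alpha}}-\aav{\one{x<N/10}}\Big).
\]
By (\ref{eq:xY}) and Markov's inequality, $\aav{\one{x<N/10}}\leq C\aav{Y+R}/N\leq CN^{-1/3}$. This proves (i).

(ii) Condition on the whole energy process. Let $t>1$ be one of its arrival times, and let $\nu$ be the number of its arrivals in $[t-\alpha,t+\ell]$. This interval contains at most $B+\nu$ successes, each of which lowers any source's rank by at most one. A cheap attempt in $[t,t+\ell]$ therefore requires a packet generated in $[t-\alpha,t+\ell]$ by a source whose rank just before $t-\alpha$ was at most $\sqrt{N\alpha}+B+\nu$.

By causality, those ranks are conditionally independent of the later data arrivals. The conditional probability of such a packet is thus at most $\lambda_+(\alpha+\ell)(\sqrt{N\alpha}+B+\nu)$. Now sum over the energy arrivals. For a unit-rate Poisson process, the expected sum of $1+\nu$ per unit time is at most $C$ over all arrivals, and at most $Cw$ over the $w$-close ones.

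(iii) After an arrival fills the battery, one of three things happens. A cheap attempt follows within time $\alpha$, or the next attempt is costly, or the battery stays full for time $\alpha$. The first case is bounded by (ii) with $\ell=\alpha$. The second is bounded by (i), since distinct filling arrivals have distinct next attempts. The third has rate at most $\pi_B/\alpha\leq CD/\alpha$.
\end{Proof}

\subsection{The Minimum AoI}

\begin{theorem}\label{thm:fixed}
Fix $p\in(0,1]$, $0<\lambda_-\leq\lambda_+<\infty$ and $1\leq B<\infty$. As $N\to\infty$, uniformly over $1\leq K\leq\infty$ and data rates in $[\lambda_-,\lambda_+]$,
\begin{align}
A_N(1,K)&=\frac{N+1}{2p}+\Theta\big(N^{-1/3}\big),\label{eq:B1}\\
A_N(B,K)&=\frac{N+1}{2p}-\frac{B-2}{\sqrt{2\pi N}}+\Theta\big(N^{-5/9}\big),\qquad B\geq2,\label{eq:B2}\\
G_N(B)&=\frac{N+1}{2p}-\frac{B-1}{\sqrt{2\pi N}}+O\big(N^{-1}\big).\label{eq:will}
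\end{align}
In particular, for $B\geq2$,
\begin{align}\label{eq:oneunit}
\lim_{N\to\infty}\frac{A_N(B,K)-G_N(B)}{G_N(B-1)-G_N(B)}=1.
\end{align}
\end{theorem}

\begin{Proof}
{\it Upper bounds.} If $B=1$ then $e=0$, and Lemma~\ref{lem:reduce} gives the upper bound in (\ref{eq:B1}).

We treat (\ref{eq:B2}) and (\ref{eq:will}) together. Let $Z$ be the value of $px_{(1)}-N$ at the start of a stage, and choose the reserve
\begin{align}
h=H\,\one{Z<0}.
\end{align}
Energy is thus held back when even the longest-waiting source has waited less than $N/p$. For exogenous data, take $H=B-2$ in the policy of Section~\ref{sec:policy}. For at-will data, take $H=B-1$, and sample the source of rank $1$ as soon as $\cE>h$. This at-will policy serves the sources cyclically and has finite AoI. It has $\sigma=R=\pi_B=0$, and $e=\max(e_0-1,h)+\xi$ with $\xi=0$.

Let $\kappa$ be the bound on $\E_0\xi$, and let $\eta\triangleq p\aav{x_{(1)}-x}+N\pi_B$. For exogenous data, $\kappa\leq C/\rho$ and $\eta\leq C\rho\log N$. For at-will data, $\kappa=\eta=0$.

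At the attempt that ends the stage, $Z+pd=px_{(1)}-N\geq pU-N$. Lemmas~\ref{lem:identity} and~\ref{lem:Y}, with $\aav{d}\leq1$, give
\[
\aav{Z}\leq\eta,\qquad\aav{Z^-}\leq\mu_N+C,\qquad\aav{Z^+}\geq\mu_N-C.
\]
Since $Z=Z^+-Z^-$, it follows that
\begin{align}\label{eq:Z}
\aav{Z^-}\geq\mu_N-C-\eta,\qquad\aav{Z^+}\leq C\sqrt N.
\end{align}

Let $M\triangleq\aav{eZ^+}$, which is finite. When $Z\geq0$ we have $h=0$, so $\E_0e\leq(1-1/B)e_0+\kappa$. The level $e_0$ is the $e$ of the preceding stage, and $Z$ exceeds its preceding value by at most the length of that stage. Hence
\[
M\leq(1-1/B)(M+B)+\kappa\aav{Z^+},
\]
and so $M\leq C(1+\kappa\sqrt N)$. When $Z<0$ we have $e\geq H$. Using $px-N\leq Z+d$ and (\ref{eq:Z}), we obtain
\[
\aav{e(px-N)}\leq-H\aav{Z^-}+M+B\leq-H\mu_N+C\big(1+\eta+\kappa\sqrt N\big).
\]
The error term is $O(N^{5/18})$ for exogenous data and $O(1)$ for at-will data. Substituting in (\ref{eq:reduce}) and (\ref{eq:identity}), respectively, gives the upper bounds in (\ref{eq:B2}) and (\ref{eq:will}).

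{\it Lower bound in (\ref{eq:will}).} This follows from Lemma~\ref{lem:basic}, since $D\geq0$, $e\leq B-1$ and $\aav{Y}\leq\mu_N+4B$.

For the other two lower bounds we may assume $\AoI\leq A_0+N^{-1/3}$. Then Lemma~\ref{lem:cheap} applies, and $\pi_B\to0$. Let $\epsilon>0$ be a small constant. The constants $C$ below do not depend on it.

{\it Lower bound in (\ref{eq:B1}).} Here $\pi_0\to1$. Lemma~\ref{lem:cheap}(iii) with $\alpha=\epsilon N^{-1/3}$ gives
\[
1-o(1)\leq C\epsilon^{3/2}+CDN^{1/3}/\epsilon.
\]
For small $\epsilon$ this forces $D\geq cN^{-1/3}$. Since $e=0$, Lemma~\ref{lem:basic} gives the claim.

{\it Lower bound in (\ref{eq:B2}).} We first show that attempts made from a full battery bring no significant gain. Lemma~\ref{lem:cheap}(iii) with $\alpha=N^{-4/9}$ gives
\begin{align}\label{eq:top}
\pi_{B-1}\leq C\big(N^{-1/6}+DN^{4/9}\big).
\end{align}
For $u=\sqrt N\log N$, the right side of (\ref{eq:Yu}) is at most $C$, because $P(\Gamma_k\leq k-s)\leq\exp(-s^2/(2k))$. Hence
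\[
\frac{\aav{Y\one{e=B-1}}}{N}\leq\frac{u\,\pi_{B-1}+C}{N}\leq C\big(N^{-2/3}+DN^{-1/18}\big)\log N.
\]
Lemma~\ref{lem:basic} now gives
\begin{align}\label{eq:conv}
\AoI\geq A_0+\frac D2-\frac{\aav{eY\one{e\leq B-2}}}N-o\big(N^{-5/9}\big).
\end{align}
The average on the right is at most $(B-2)(\mu_N+4B)$. So the claim holds if $D\geq\epsilon^2N^{-5/9}$.

Assume instead that $D<\epsilon^2N^{-5/9}$. We show that $\pi_{B-2}<1/8$ if $\epsilon$ is small. Suppose not, and put $w=N^{-2/9}$ and $\alpha=\epsilon N^{-5/9}$. The arrivals that raise the level to $B-1$ have rate $\pi_{B-2}\geq1/8$. Remove from them, in turn, those followed within time $w$ by
\begin{itemize}
\item another energy arrival, which have rate at most $w$;
\item an $\alpha$-cheap attempt, which have rate at most $C\sqrt\epsilon$ by Lemma~\ref{lem:cheap}(ii);
\item an $\alpha$-costly attempt, which have rate at most $C\epsilon+o(1)$ by Lemma~\ref{lem:cheap}(i), since the remaining windows are disjoint.
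\end{itemize}
For small $\epsilon$, a rate of at least $1/10$ remains. Each remaining arrival begins an interval of length $w$ spent at level $B-1$, and these intervals are disjoint. So for at least a fraction $w/10$ of the time, the level is $B-1$ and the last energy arrival is at most $w$ old.

Poisson arrivals see time averages, so the $w$-close arrivals that fill the battery have rate at least $w/10$. But Lemma~\ref{lem:cheap}(iii), now with $\alpha=\epsilon N^{-1/3}$, bounds this rate by $w(C\epsilon^{3/2}+C\epsilon+o(1))$. For small $\epsilon$ this is a contradiction.

Thus $\pi_{B-2}<1/8$. If $B=2$ this is impossible, because $\pi_2\to0$, and $\pi_1\to0$ by (\ref{eq:top}). If $B\geq3$, use (\ref{eq:Yu}) with $u=\sqrt N$ and the inequality $(s-u)^+\leq s^2/(4u)$ to get
\[
\aav{Y\one{e=B-2}}\leq\pi_{B-2}\sqrt N+\aav{(Y-\sqrt N)^+}\leq\Big(\frac18+\frac14\Big)\sqrt N+C.
\]
The average in (\ref{eq:conv}) is then at most $(B-3)\mu_N+\frac38\sqrt N+C$. Since $\frac38<\frac1{\sqrt{2\pi}}$, the AoI exceeds $A_0-(B-2)/\sqrt{2\pi N}$ by at least $c/\sqrt N$, which is more than required.

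Finally, (\ref{eq:oneunit}) follows from (\ref{eq:B2}) and (\ref{eq:will}), because $N^{-5/9}=o(N^{-1/2})$.
\end{Proof}

\section{The Growing Battery Case}\label{sec:large}

The time needed to harvest the energy for $N$ successes fluctuates on the scale $\sqrt N/p$. A battery of that size can carry part of the fluctuation from one round of $N$ successes to the next. This leads to the following problem. For i.i.d.\ standard Gaussians $\zeta,\zeta_1,\zeta_2,\dots$, define
\begin{align}\label{eq:Psi}
\Psi(b)\triangleq\inf\ \limsup_{n\to\infty}\frac1{2n}\sum_{k=1}^n\E\,(\zeta_k+y_k-y_{k-1})^2,
\end{align}
where $y_0=0$ and each $y_k\in[0,b]$ is a function of $\zeta_1,\dots,\zeta_k$. Put $\Psi(\infty)\triangleq0$.

\begin{lemma}\label{lem:bellman}
The function $\Psi$ is continuous and nonincreasing on $[0,\infty]$, and it is positive for finite $b$. It satisfies $0\leq\Psi(b)-\frac12+\frac b{\sqrt{2\pi}}\leq\frac{b^2}4$. For each finite $b$ there is a convex Lipschitz function $V$ on $[0,b]$ such that
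\begin{align}\label{eq:bellman}
\Psi(b)+V(y)=\E\,F(y-\zeta),\qquad F(v)\triangleq\min_{y'\in[0,b]}\Big\{\frac{(y'-v)^2}2+V(y')\Big\}.
\end{align}
The minimizer $\Pi(v)$ is nondecreasing and $1$-Lipschitz in $v$.
\end{lemma}

\begin{Proof}
The discounted value functions are convex, since the cost is jointly convex in the old and new states. They are $(b+1)$-Lipschitz, since any two states can be moved to the same next state. Subtract their values at $0$ and let the discount factor tend to one. The Arzel\`a--Ascoli theorem gives a solution of (\ref{eq:bellman}) with some constant in place of $\Psi(b)$. Since $V$ is bounded, summing the equation along any control identifies this constant as $\Psi(b)$. The map $\Pi$ is the proximal map of a convex function, so it is monotone and $1$-Lipschitz.

Monotonicity of $\Psi$ is clear, and $\Psi(b)\geq\frac12\E((|\zeta|-b)^+)^2>0$. Write $y_k=b\,\omega_k$ with $\omega_k\in[0,1]$. The cost of step $k$ becomes
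\[
\tfrac12+b\,\E[\zeta_k\omega_k]+\tfrac{b^2}2\,\E(\omega_k-\omega_{k-1})^2.
\]
This shows that $\Psi$ is locally Lipschitz, and gives the lower bound $\frac12-b/\sqrt{2\pi}$. The choice $\omega_k=\one{\zeta_k<0}$ gives the upper bound.

For $b\to\infty$, let $y_k$ be the point of $[0,b]$ nearest to $y_{k-1}-\zeta_k$, and let $o_k\leq|\zeta_k|$ be the distance between them. The cost of step $k$ is $o_k^2/2$, and
\[
(y_k-b/2)^2=(y_{k-1}-b/2-\zeta_k)^2-o_k^2-b\,o_k.
\]
So the long-run mean of $o_k$ is at most $1/b$. By Cauchy--Schwarz, that of $o_k^2$ is at most $(\E|\zeta|^3/b)^{1/2}$, which tends to $0$.
\end{Proof}

Let $s_n$ be the time of the $n$th success, with $s_n=0$ for $n\leq0$. Let $e_n$ be the battery level it leaves. The $n$th {\it round} runs from success $n-N$ to success $n$, and has length $L_n\triangleq s_n-s_{n-N}$. Define
\begin{align}
u_n\triangleq\frac{pL_n-N}{\sqrt N},\qquad y_n\triangleq\frac{p\,e_n}{\sqrt N},\qquad v_n\triangleq y_n-u_n,\qquad\rav{X}\triangleq\frac{\sav{X}}p.
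\end{align}
Different sources have different last successes. Therefore
\begin{align}\label{eq:RR}
S(t)\geq\sum_{i=0}^{N-1}(t-s_{n-i}),\qquad s_n\leq t<s_{n+1}.
\end{align}
For the same reason, $x_{(1)}\geq L_n$ just before the $n$th success. The sum of the $L_n$ up to time $T$ telescopes, and by (\ref{eq:RR}) it lies between $NT-S(T)$ and $NT$. Hence $\sav{L_n}=N$ whenever the AoI is finite.

\begin{lemma}\label{lem:clt}
Fix $0<b<\infty$ and let $B=\lfloor b\sqrt N/p\rfloor$. Consider policies with finite AoI, one for each $N$, such that $\rav{|u_n|}$ and $N\pi_B$ stay bounded. Then, for every Lipschitz function $\phi$,
\[
\rav{\phi(v_n)}=\rav{\bar\phi(y_{n-N})}+o(1),\qquad\text{where }\ \bar\phi(y)\triangleq\E\,\phi(y-\zeta).
\]
\end{lemma}

\begin{Proof}
In round $n$, let $P_n$ count the energy arrivals, $W_n$ the lost units, and $M_n$ the attempts. Then $e_n-e_{n-N}=P_n-W_n-M_n$. Let $\tilde P_n$ count the energy arrivals in $(s_{n-N},s_{n-N}+N/p]$, and put $\tilde\zeta_n\triangleq p(M_n-\tilde P_n)/\sqrt N$.

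The variable $M_n$ is a sum of $N$ independent geometric variables, and $\tilde P_n$ is Poisson with mean $N/p$. They are independent of each other and of the observed history at the start of the round. So $\tilde\zeta_n$ is independent of $y_{n-N}$, with mean $0$ and variance $(1-p)+p=1$. By the central limit theorem and the variance bound, its law converges to that of $\zeta$ in the Wasserstein-$1$ distance. Moreover,
\[
(y_{n-N}-\tilde\zeta_n)-v_n=\frac p{\sqrt N}\Big[(L_n-P_n)-\Big(\frac Np-\tilde P_n\Big)\Big]+\frac{pW_n}{\sqrt N}.
\]
Each lost unit belongs to $N$ rounds, so $\sav{W_n}\leq N\pi_B=O(1)$. Up to sign, the bracket is the increment of the compensated energy process between the stopping times $s_n$ and $s_{n-N}+N/p$. Its second moment is $\E|L_n-N/p|$, which averages to $O(\sqrt N)$. Hence
\[
\rav{|v_n-y_{n-N}+\tilde\zeta_n|}=O(N^{-1/4}),
\]
and the claim follows.

In these computations we sum over the rounds begun by the horizon $T$, and replace $s_n$ by $\min(s_n,T)$ in the martingale. At most $N$ rounds are unfinished. By (\ref{eq:RR}) and Cauchy--Schwarz, they contribute $o(T)$.
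\end{Proof}

\begin{theorem}\label{thm:large}
Fix $p\in(0,1]$ and $0<\lambda_-\leq\lambda_+<\infty$. As $N\to\infty$, uniformly over $1\leq B\leq\infty$, $1\leq K\leq\infty$ and data rates in $[\lambda_-,\lambda_+]$, both $A_N(B,K)$ and $G_N(B)$ equal
\begin{align}
\frac N{2p}+\frac1p\,\Psi\Big(\frac{pB}{\sqrt N}\Big)+o(1).
\end{align}
\end{theorem}

\begin{Proof}
First fix $0<b<\infty$ and let $B=\lfloor b\sqrt N/p\rfloor$. Constants may now depend on $b$. We bound $G_N(B)$ from below and $A_N(B,1)$ from above.

{\it Lower bound.} Integrating (\ref{eq:RR}) gives $\tav{S}\geq\sav{L_n^2}/2$. Using $\sav{L_n}=N$ and $\rav{1}=1-\pi_B$, we get
\begin{align}\label{eq:quad}
p\,\AoI\geq N-\frac N2\rav{1}+\frac12\rav{u_n^2}=\frac N2+\frac{N\pi_B}2+\frac12\rav{u_n^2}.
\end{align}
We may assume $p\,\AoI\leq N/2+1$, so Lemma~\ref{lem:clt} applies. By the definition of $F$, we have $u_n^2/2+V(y_n)\geq F(v_n)$.

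The function $F$ is convex and tends to infinity in both directions, so $\phi=\min(F,k)$ is Lipschitz for each $k$. As $k\to\infty$, $\bar\phi$ increases to $\Psi(b)+V$, uniformly on $[0,b]$ by Dini's theorem. Apply Lemma~\ref{lem:clt}, cancel $\rav{V(y_n)}=\rav{V(y_{n-N})}$, and then let $k\to\infty$. This gives $\frac12\rav{u_n^2}\geq\Psi(b)-o(1)$, and (\ref{eq:quad}) yields the lower bound.

{\it The policy.} We use the policy of Section~\ref{sec:policy} with the following reserve. At the start of a stage, let $Q$ be $e_0$ minus the time since the $N$th most recent success. Set
\begin{align}
v^\circ\triangleq\frac{pQ+N}{\sqrt N},\qquad\tilde h\triangleq\frac{\sqrt N}p\,\Pi(v^\circ),\qquad h\triangleq\min\big(\lfloor\tilde h\rfloor,B-2\big).
\end{align}
Then $\tilde h$ is a nondecreasing $1$-Lipschitz function of $Q$, and $\tilde h-3\leq h\leq\tilde h$.

Lemma~\ref{lem:reduce} gives $N\pi_B\to0$. A round contains $N$ successes, so $L_n\geq U(s_n)$, and (\ref{eq:Y}) gives $\rav{u_n^-}=O(1)$. Also, $\rav{u_n}=\sqrt N\pi_B\to0$. Thus Lemma~\ref{lem:clt} applies to this policy.

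At the $n$th success we have $x\leq x_{(1)}$ and $L_n\leq x_{(1)}$. Since $\sav{L_n}=\sav{x}=N$, Lemma~\ref{lem:reduce} gives $\sav{x_{(1)}-L_n}\leq C\rho\log N$. Replacing $x$ by $L_n$ in (\ref{eq:reduce}) therefore costs at most $CB\rho(\log N)/N=o(1)$. Hence
\begin{align}\label{eq:yu}
p\,\AoI\leq\frac{N+1}2+\rav{y_nu_n}+o(1).
\end{align}

{\it The battery follows its target.} Let $J\triangleq(e_0-\tilde h)^+$, and let $J'$ and $Q'$ be the values of $J$ and $Q$ in the next stage. We have $Q'-Q\geq e-e_0-d$. We also have $e-e_0\geq-1$ and $\aav{e-e_0}=0$, so $\aav{|e-e_0|}\leq2$. Consider the change in the bounded quantity $e_0(J-\rho)^+$ from one stage to the next, using Lemma~\ref{lem:stage}(iv).

If $e_0>h$, then $e=e_0-1+\xi$ and $d=d'$. The target $\tilde h$ falls by at most $1+d'$, so $J'\leq J+\xi+d'$. The conditional mean change is therefore at most $-(J-\rho)^++CB/\rho$.

If $e_0\leq h$, then $J=0$ and $e=h+\xi$, so $J'\leq\xi+(d-h+e_0)^+$. This gives $\E_0J'^2\leq C(h-e_0+1)$. The conditional mean change is at most $B\,\E_0J'^2/\rho\leq CB(h-e_0+1)/\rho$.

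The changes average to zero, and $(h-e_0)^+\leq|e-e_0|$. Hence $\aav{J}\leq\rho+CB/\rho=o(\sqrt N)$. In every stage, $\tilde h-3\leq e\leq\tilde h+J+\xi$. In the stage ending with the $n$th success, $v_n-v^\circ=p(e-e_0-d)/\sqrt N$. It follows that
\begin{align}\label{eq:track}
\rav{|y_n-\Pi(v_n)|}\to0.
\end{align}

{\it Evaluating the AoI.} Let $\hat V(y)\triangleq V(y)-y^2/2$, and let
\[
\phi(v)\triangleq F(v)-\frac{v^2}2=\min_{y\in[0,b]}\big\{y(y-v)+\hat V(y)\big\}.
\]
This function is $b$-Lipschitz, and the minimum is attained at $\Pi(v)$. By (\ref{eq:bellman}), $\bar\phi=\Psi(b)-\frac12+\hat V$. Since $u_n=y_n-v_n$,
\[
y_nu_n+\hat V(y_n)\leq\phi(v_n)+C(1+|v_n|)\,|y_n-\Pi(v_n)|.
\]
The last term averages to $o(1)$. To see this, bound it by $C(1+k)|y_n-\Pi(v_n)|+Cb(|v_n|-k)^+$. Apply (\ref{eq:track}) to the first part and Lemma~\ref{lem:clt} to the second, and let $k\to\infty$. Now apply Lemma~\ref{lem:clt} to $\phi$ and cancel $\rav{\hat V(y_n)}=\rav{\hat V(y_{n-N})}$. This gives $\rav{y_nu_n}\leq\Psi(b)-\frac12+o(1)$, and (\ref{eq:yu}) yields the upper bound.

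{\it Uniformity.} Take $B=\max(1,\lfloor b\sqrt N/p\rfloor)$. The quantities $pG_N(B)-N/2$ and $pA_N(B,K)-N/2$ are nonincreasing in $b$. They converge to $\Psi(b)$ for each finite $b$, uniformly in $K$ and the rates; the case $b=0$ is Theorem~\ref{thm:fixed}. They are nonnegative even for $B=\infty$, by the first inequality in (\ref{eq:quad}) and $\rav{1}\leq1$. Since $\Psi$ is continuous and decreases to $0$, the convergence is uniform on $[0,\infty]$.
\end{Proof}

\section{Comparison with Maximum-Age-First Scheduling}

Let all data rates equal a fixed $\lambda$, and let $B=K=1$. Under the policies of \cite{daniel}, each attempt waits for an energy unit and for a packet from one specified source. This takes at least $1+\frac1{\lambda(1+\lambda)}$ on average. The formula for symmetric systems in \cite[Sec.~V]{daniel} then shows that, for every waiting threshold, the AoI is at least
\begin{align}
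\frac{N-1}{2p}\Big(1+\frac1{\lambda(1+\lambda)}\Big).
\end{align}
By (\ref{eq:B1}), this exceeds the minimum on the same hardware by a term linear in $N$. The limiting ratio is at least $1.5$ for $\lambda=1$, and above $10$ for $\lambda=0.1$. For $\lambda=100$, the value in the multi-source experiment of \cite{daniel}, the factor above is only about $1.0001$. The improvement thus matters most when a single source is not much faster than the energy supply.

Theorem~\ref{thm:large} and Lemma~\ref{lem:bellman} also settle the battery size needed in this regime. A battery of size $o(\sqrt N)$ improves on a unit battery by only $o(1)$. The minimum AoI is within $o(1)$ of its value with unlimited storage if and only if $B/\sqrt N\to\infty$.

These statements are asymptotic, and we have not identified the constants in the $\Theta$ terms. The ratio in (\ref{eq:oneunit}) approaches $1$ only at rate $N^{-1/18}$, so it should not be read as a numerical approximation for small systems.

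\section{Conclusions}

For many equally weighted Poisson sources with rates in a fixed positive range, we have determined the minimum AoI of a shared energy harvesting sensor up to a vanishing additive error, for all battery and buffer sizes. One buffer slot suffices to approach the generate-at-will optimum. The remaining price of intermittent data is of order $N^{-1/3}$ with a unit battery. With any larger fixed battery, it is asymptotically the value of one battery unit.

Open directions include the constants in the $N^{-1/3}$ and $N^{-5/9}$ terms, and expansions of the same precision for unequal weights or for data rates that decrease with $N$.

\end{document}
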